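# A Short Proof of Graph Recovery for Differential Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the difference between two functional graphical models. Zhao, Wang and Kolar showed that a thresholded group lasso, applied to estimated principal component scores, recovers the differential graph with high probability. Their argument combines restricted strong convexity, a general theorem on regularized M-estimators, and an entrywise concentration theorem for estimated scores. We give a short, self-contained proof that uses none of these. Its main step is to evaluate the gradient of the loss halfway between the estimator and the truth. The proof gives a smaller error bound and removes one condition on the sample size. The printed theorem needs three corrections, and we show that each is necessary.

## 1 Introduction

An undirected graphical model records which pairs of variables remain dependent given all the others. For a Gaussian vector, these pairs form the support of the precision matrix. When two populations are compared, the support of the difference of their precision matrices is called the *differential graph*. If it is sparse, it can be estimated directly, even when both individual graphs are dense [15, 18].

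In a functional graphical model, each vertex carries a random curve [11]. Zhao, Wang and Kolar [16] introduced the estimator FuDGE for the differential graph of two such models. Their main result, Theorem 3.1, gives conditions for exact recovery. The proof vectorizes the problem, confines the error to a cone-like set, and verifies restricted strong convexity of the sample Hessian on that set. It then applies the general theorem of [10], taking the required concentration inequality from [11, Theorem 1]. The journal version [17], which changes the definition of the graph, also uses the framework of [10], as does the Frobenius norm analysis of multi-attribute data in [13]. An alternative analysis in [13, 15] requires an irrepresentability condition.

Our proof needs no lower bound on the sample Hessian beyond positive semidefiniteness. It rests on two observations.

First, an increment of a quadratic loss is given exactly by its gradient at the midpoint. The midpoint of the estimator and the truth has at most twice the group norm of the truth. At such a point the penalty dominates the difference between the sample and population gradients, so the curvature of the population loss can be used directly.

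Second, the first $M$ eigenfunctions together obey the perturbation bound usually stated for the $M$th alone. A whole block of the score covariance matrix is therefore controlled by one three-term identity.

Several ingredients are borrowed. Bounding the norm of an estimator by that of the truth, and then exchanging sample and population matrices, is familiar from constrained $\ell_1$ estimators [4, 12, 18]. The first and last steps of our deterministic bound are standard lasso manipulations [1, 3, 9]. Blockwise norms are used in [7, 13]. The eigenfunction estimate is the residual argument of Davis and Kahan [5], summed over eigenfunctions; see also [2, 14]. All of these steps are proved below. Apart from elementary facts, the proof of the theorem quotes only the Karhunen–Loève expansion, Weyl's inequality and a chi-square tail bound.

Section 2 describes the estimator, and Section 3 states the theorem. Section 4 shows why the printed statement must be corrected, and Section 5 concludes. The proof occupies Appendices A and B. Appendix C concerns only the examples.

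We write $|D|_1$ and $|D|_\infty$ for the sum and the maximum of the absolute entries of a matrix. The Frobenius, Hilbert–Schmidt and operator norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$, and $\langle D,D'\rangle=\operatorname{tr}(D^TD')$. For a $pM\times pM$ matrix $D$ with $M\times M$ blocks $D_{jl}$, put
$$\mathcal R(D)=\sum_{j,l}\|D_{jl}\|_F,\qquad \mathcal R^*(D)=\max_{j,l}\|D_{jl}\|_F .$$
Then $\mathcal R(D)\le|D|_1$ and $|\langle D,D'\rangle|\le\mathcal R^*(D)\mathcal R(D')$.

## 2 Methodology

We recall the setting of [16]. Anything defined for $X$ is defined in the same way for $Y$.

### 2.1 Functional differential graphical model

Let $V=\{1,\dots,p\}$ with $p\ge2$. We observe independent samples $X_1,\dots,X_{n_X}$ and $Y_1,\dots,Y_{n_Y}$ from two centered $p$-variate Gaussian processes with coordinates in $\mathbb H=L^2(\mathcal T)$. Set
$$C^X_{jl}(t,t')=\operatorname{Cov}\big(X_{ij}(t),X_{il}(t')\mid \{X_{ik}\}_{k\ne j,l}\big),\qquad C^\Delta_{jl}=C^X_{jl}-C^Y_{jl}.$$
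The differential graph has the symmetric edge set
$$E_\Delta=\{(j,l)\in V^2:\ \|C^\Delta_{jl}\|_{\rm HS}\neq0\}. \tag{2.1}$$

### 2.2 Functional principal component analysis

The population and sample cross-covariance operators are
$$K^X_{jl}=\mathbb E[X_{ij}\otimes X_{il}],\qquad \hat K^X_{jl}=\frac1{n_X}\sum_{i=1}^{n_X}(X_{ij}-\bar X_j)\otimes(X_{il}-\bar X_l).$$
Let $(\lambda^X_{jk},\phi^X_{jk})_{k\ge1}$ and $(\hat\lambda^X_{jk},\hat\phi^X_{jk})_{k\ge1}$ be the eigenpairs of $K^X_{jj}$ and $\hat K^X_{jj}$, in decreasing order. We use the customary sign convention $\langle\hat\phi^X_{jk},\phi^X_{jk}\rangle\ge0$, which is implicit in [16].

Let $\Phi_j,\hat\Phi_j:\mathbb R^M\to\mathbb H$ be the isometries sending the $k$th coordinate vector to $\phi^X_{jk}$ and $\hat\phi^X_{jk}$. The true and estimated scores are $\Phi_j^*X_{ij}$ and $\hat\Phi_j^*X_{ij}$. The covariance matrix of the former and the sample covariance matrix of the latter have blocks
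$$\Sigma^{X,M}_{jl}=\Phi_j^*K^X_{jl}\Phi_l,\qquad S^{X,M}_{jl}=\hat\Phi_j^*\hat K^X_{jl}\hat\Phi_l. \tag{2.2}$$
As in [16], the population matrices are taken to be invertible, and
$$\Delta^M=(\Sigma^{X,M})^{-1}-(\Sigma^{Y,M})^{-1}.$$

### 2.3 Functional differential graph estimation

FuDGE computes
$$\hat\Delta^M\in\operatorname*{arg\,min}_{D\in\mathbb R^{pM\times pM}}\ L(D)+\lambda_n\mathcal R(D), \tag{2.3}$$
where
$$L(D)=\tfrac12\langle D,S^{X,M}DS^{Y,M}\rangle-\langle D,S^{Y,M}-S^{X,M}\rangle .$$
It then reports
$$\hat E_\Delta=\big\{(j,l)\in V^2:\ \max(\|\hat\Delta^M_{jl}\|_F,\|\hat\Delta^M_{lj}\|_F)>\epsilon_n\big\}.$$

## 3 Theoretical properties

The truncation bias and the signal strength are
$$\nu=\nu(M)=\max_{(j,l)\in V^2}\big|\,\|C^\Delta_{jl}\|_{\rm HS}-\|\Delta^M_{jl}\|_F\big|,\qquad \tau=\min_{(j,l)\in E_\Delta}\|C^\Delta_{jl}\|_{\rm HS}.$$
The following assumptions come from [16]. We do not need the continuity and boundedness of the eigenfunctions that are also assumed there.

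**Assumption 3.1.** For some $\beta_X>1$, uniformly in $j$,
$$\lambda^X_{jk}\asymp k^{-\beta_X}\qquad\text{and}\qquad \lambda^X_{jk}/(\lambda^X_{jk}-\lambda^X_{j,k+1})=O(k).$$
The same holds for $Y$ with an exponent $\beta_Y>1$.

**Assumption 3.2.** $\nu(M)\to0$ as $M\to\infty$.

**Assumption 3.3.** $|E_\Delta|=s$.

Put $n=\min(n_X,n_Y)$, $\beta=\min(\beta_X,\beta_Y)$, and
$$\sigma_{\max}=\max(|\Sigma^{X,M}|_\infty,|\Sigma^{Y,M}|_\infty),\qquad \lambda^*_{\min}=\lambda_{\min}(\Sigma^{X,M})\,\lambda_{\min}(\Sigma^{Y,M}).$$
For a multiplier $\alpha\ge1$, define
$$\begin{aligned}
\delta&=\alpha M^{1+\beta}\sqrt{2\log(pMn)/n},\\
\lambda_n&=2M\big[(\delta^2+2\delta\sigma_{\max})|\Delta^M|_1+2\delta\big],\\
\kappa_{\mathcal L}&=\tfrac12\lambda^*_{\min}-8M^2s(\delta^2+2\delta\sigma_{\max}),\\
\omega_{\mathcal L}&=4Mp^2\nu\sqrt{\delta^2+2\delta\sigma_{\max}},\\
\Gamma&=\frac{9\lambda_n^2s}{\kappa_{\mathcal L}^2}+\frac{2\lambda_n}{\kappa_{\mathcal L}}(\omega_{\mathcal L}^2+2p^2\nu).
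\end{aligned}$$
For $\alpha=1$ these are the quantities in [16].

**Theorem 3.1.** *Under Assumptions 3.1–3.3, there are constants $c_0,c_1>0$, depending only on the constants in Assumption 3.1, with the following property. Let $\alpha\ge\max(1,c_0/\sqrt M)$, and suppose that*
$$\sqrt\Gamma<\frac\tau2-\nu,\qquad \delta<c_1^{3/2}, \tag{3.1}$$
$$\delta<\frac14\sqrt{\frac{\lambda^*_{\min}+16M^2s\sigma_{\max}^2}{M^2s}}-\sigma_{\max}. \tag{3.2}$$
*Then, with probability at least $1-2/n^2$, problem (2.3) has a solution, and every solution satisfies $\|\hat\Delta^M-\Delta^M\|_F^2\le\Gamma$ and*
$$\hat E_\Delta=E_\Delta\quad\text{for all }\epsilon_n\in\big(\sqrt\Gamma+\nu,\ \tau-\sqrt\Gamma-\nu\big).$$
*The statement remains true without (3.2) if $\Gamma$ is replaced throughout by*
$$\Gamma_0=\frac{16\lambda_n^2s}{(\lambda^*_{\min})^2}+\frac{8\lambda_np^2\nu}{\lambda^*_{\min}}.$$

The last assertion implies the first. Indeed, (3.2) says that $\kappa_{\mathcal L}>0$, and then $\kappa_{\mathcal L}\le\lambda^*_{\min}/2$ gives $\Gamma_0\le\Gamma$.

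The first assertion is Theorem 3.1 of [16], with its constant $c_2$ equal to $1$ and with three corrections, for which we claim no priority.

1. *The square root.* The printed theorem has $\Gamma$ where we have $\sqrt\Gamma$. Its proof bounds the squared error by $\Gamma$ and later uses this as a bound on the error itself.
2. *The multiplier.* The printed theorem takes $\alpha=1$. Theorem 3.1 permits this for every $M\ge c_0^2$. For the finitely many smaller $M$, it enlarges $\delta$ by a constant factor.
3. *Diagonal pairs.* In [16], the pairs $(j,j)$ are allowed in $\hat E_\Delta$ but excluded from $E_\Delta$. The proof there bounds every block outside $E_\Delta$ by $\nu$, which presumes that all $C^\Delta_{jj}$ vanish. In that case (2.1) is the same edge set.

## 4 Examples

We show that the statement becomes false if any one of these corrections is omitted.

### 4.1 Diagonal pairs

Take any model satisfying the assumptions with some $C^\Delta_{jj}\ne0$. Fix $M\ge c_0^2$ with $\nu<\tau/4$, set $\alpha=1$ and $\epsilon_n=\tau/2$, and let $n\to\infty$. By Theorem 3.1, $(j,j)\in\hat E_\Delta$ with probability tending to one.

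Removing diagonal pairs from $E_\Delta$ cannot decrease $\tau$, and $\Gamma$ still tends to zero. So this threshold is eventually admissible for the smaller edge set too, but that set is not recovered.

### 4.2 The square root and the multiplier

Let $p=M=2$, $n_X=n_Y=n$, $v=\sqrt5/2$ and $0<\gamma\le1/2$. Expand each curve in the functions $\phi_k(t)=\sqrt2\cos(k\pi t)$ on $[0,1]$. Give its coefficients the variances $v$ for $k=1$, $v-\gamma$ for $k=2$, and $k^{-2}$ for $k\ge3$. The first coefficients of the two curves have covariance $1/2$ for $X$ and $-1/2$ for $Y$. All other covariances vanish.

Since $v^2-1/4=1$, at every truncation level the only nonzero entries of $\Delta^M$ are two entries equal to $-1$, one in each off-diagonal block. Also $C^\Delta_{12}=\phi_1\otimes\phi_1$. The two laws differ only by a sign change of the second curve, so $C^\Delta_{11}=C^\Delta_{22}=0$. All assumptions of [16] therefore hold, with $\nu\equiv0$, $\tau=1$ and $s=2$.

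**Proposition 4.1.** *In this model, the following hold as $n\to\infty$.*

*(a) For any fixed $\alpha\ge1$, the threshold $\epsilon_n=1-2\Gamma$ eventually lies in $(\Gamma,1-\Gamma)$, but $P(\hat E_\Delta=E_\Delta)\to0$.*

*(b) For $\alpha=1$ and a sufficiently small fixed $\gamma$, the threshold $\epsilon_n=24\lambda_n$ eventually lies in $(\sqrt\Gamma,1-\sqrt\Gamma)$, but $P(\hat E_\Delta\ne E_\Delta)\ge1/(4n)$ for all large $n$.*

## 5 Discussion

Restricted strong convexity can be avoided here because the noise in the gradient at $\Delta^M$ already contains the error in the Hessian. A penalty equal to twice the natural bound on that noise also controls the gradient error at every matrix of at most twice the group norm.

The proof also allows a smaller penalty. If $\alpha\ge\max(1,c_0)$, one can take $\xi=\delta$ in Appendix A.2. The $\Gamma_0$ form of the theorem then holds with the leading factor $M$ deleted from $\lambda_n$ and with $\mathcal R(\Delta^M)$ in place of $|\Delta^M|_1$.

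As in [16], the tuning parameters depend on unknown quantities and the curves are fully observed. We do not treat the discretely observed curves of [17].

## A Proof of theoretical properties

Write $A,B$ for $\Sigma^{X,M},\Sigma^{Y,M}$ and $\hat A,\hat B$ for $S^{X,M},S^{Y,M}$. Abbreviate $\Delta=\Delta^M$, $\hat\Delta=\hat\Delta^M$, $\lambda=\lambda_n$, $\mu=\lambda^*_{\min}$ and $\sigma=\sigma_{\max}$. We omit the superscripts $X,Y$ in statements that hold for both populations.

Each $\lambda_{j1}$ is a diagonal entry of $A$ or $B$, so the Cauchy–Schwarz inequality gives
$$\|K_{jl}\|_{\rm op}\le\sqrt{\lambda_{j1}\lambda_{l1}}\le\sigma. \tag{A.1}$$
By (2.2), all blocks of $A$ and $B$ also have operator norm at most $\sigma$.

### A.1 A deterministic bound

**Proposition A.1.** *Suppose that $\mathcal R^*(\hat A-A)\le\xi$, $\mathcal R^*(\hat B-B)\le\xi$, and that $\lambda>0$ satisfies*
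$$\lambda\ge2\big[(\xi^2+2\xi\sigma)\mathcal R(\Delta)+2\xi\big]. \tag{A.2}$$
*Then (2.3) has a solution. Every solution satisfies $\mathcal R(\hat\Delta)\le3\mathcal R(\Delta)$ and, for each $J\subseteq V^2$,*
$$\|\hat\Delta-\Delta\|_F^2\le\frac{16\lambda^2|J|}{\mu^2}+\frac{8\lambda}{\mu}\sum_{(j,l)\notin J}\|\Delta_{jl}\|_F. \tag{A.3}$$

*Proof.* Since $A\Delta B=B-A$, we can write $\nabla L(D)=A(D-\Delta)B+W(D)$, where
$$W(D)=(\hat A-A)D\hat B+AD(\hat B-B)+(\hat A-A)-(\hat B-B).$$
For any block matrices, $\|(PDQ)_{jl}\|_F\le\sum_{u,w}\|P_{ju}\|_{\rm op}\|D_{uw}\|_F\|Q_{wl}\|_{\rm op}$. The blocks of $\hat B$ have operator norm at most $\sigma+\xi$, so
$$\mathcal R^*(W(D))\le(\xi^2+2\xi\sigma)\mathcal R(D)+2\xi. \tag{A.4}$$

Now let $D$ be any matrix whose objective value is at most that of $\Delta$, and put $H=D-\Delta$. Thus
$$L(D)-L(\Delta)\le\lambda\big(\mathcal R(\Delta)-\mathcal R(D)\big). \tag{A.5}$$
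We bound the left side from below twice.

*At the truth.* The loss is convex because $\hat A,\hat B\succeq0$. By (A.2) and (A.4),
$$L(D)-L(\Delta)\ge\langle W(\Delta),H\rangle\ge-\tfrac\lambda2\big(\mathcal R(D)+\mathcal R(\Delta)\big).$$
With (A.5), this gives $\mathcal R(D)\le3\mathcal R(\Delta)$. In particular, the set of such $D$ is compact, so a minimizer exists.

*At the midpoint.* The matrix $\bar D=(D+\Delta)/2$ has $\mathcal R(\bar D)\le2\mathcal R(\Delta)$. Hence $\mathcal R^*(W(\bar D))\le\lambda$, again by (A.2) and (A.4). Since $L$ is quadratic,
$$L(D)-L(\Delta)=\langle\nabla L(\bar D),H\rangle=\tfrac12\|A^{1/2}HB^{1/2}\|_F^2+\langle W(\bar D),H\rangle\ge\tfrac\mu2\|H\|_F^2-\lambda\mathcal R(H).$$
With (A.5), this gives
$$\tfrac\mu2\|H\|_F^2\le\lambda\sum_{j,l}\big(\|H_{jl}\|_F+\|\Delta_{jl}\|_F-\|D_{jl}\|_F\big).$$

By the triangle inequality, each summand is at most $2\|H_{jl}\|_F$ and at most $2\|\Delta_{jl}\|_F$. Using the first bound on $J$ and the second off $J$, we obtain
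$$\tfrac\mu2\|H\|_F^2\le2\lambda\sqrt{|J|}\,\|H\|_F+2\lambda\sum_{(j,l)\notin J}\|\Delta_{jl}\|_F.$$
The first term on the right is at most $\frac\mu4\|H\|_F^2+4\lambda^2|J|/\mu$, and (A.3) follows. ∎

### A.2 Proof of Theorem 3.1

It suffices to prove the assertion about $\Gamma_0$, and we may assume $n\ge2$. Taking extrema over both populations, define
$$g=\min_{j\in V,\ k\le M}(\lambda_{jk}-\lambda_{j,k+1}),\qquad \zeta=\max_{j,l}\|\hat K_{jl}-K_{jl}\|_{\rm HS}.$$
By Lemma B.3, $\beta_X=\beta_Y=\beta$. Assumption 3.1 therefore supplies constants $T,c>0$ with $\sum_k\lambda_{jk}\le T$ for all $j$ and $g\ge cM^{-1-\beta}$. Note that $g\le\sigma\le T$. With $C_0$ from Lemma B.1, set
$$C_1=eC_0T/c,\qquad c_0=7TC_1,\qquad c_1^{3/2}=\min\{1,1/(2C_1)\}.$$

Let $q=2\log(pn)$. Then $2\le q\le n$, the upper bound following from $\delta<1$. By Lemma B.1 and Markov's inequality, each of the $2p^2$ norms defining $\zeta$ exceeds $eC_0T\sqrt{q/n}$ with probability at most $e^{-q}=(pn)^{-2}$. So, with probability at least $1-2/n^2$,
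$$\zeta/g\le C_1\delta/\alpha\le1/2.$$

On this event, Lemma B.2 bounds $\mathcal R^*(\hat A-A)$ and $\mathcal R^*(\hat B-B)$ by $c_0\delta/\alpha\le\sqrt M\delta$. The choice $\xi=\sqrt M\delta$ satisfies (A.2), by the definition of $\lambda_n$ and $\mathcal R(\Delta)\le|\Delta|_1$. Apply Proposition A.1 with $J=E_\Delta$. Every block outside $J$ has norm at most $\nu$, so $\|\hat\Delta-\Delta\|_F^2\le\Gamma_0$.

It follows that $\|\hat\Delta_{jl}\|_F\ge\tau-\nu-\sqrt{\Gamma_0}$ on $E_\Delta$, and $\|\hat\Delta_{jl}\|_F\le\nu+\sqrt{\Gamma_0}$ off $E_\Delta$. Since $E_\Delta$ is symmetric, every threshold strictly between these values gives $\hat E_\Delta=E_\Delta$. ∎

## B Lemmas used in the proof

The constants $T$ and $g$ and the random variable $\zeta$ are as in Appendix A.2.

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for $2\le q\le n$ and all $j,l$,*
$$\big(\mathbb E\|\hat K_{jl}-K_{jl}\|_{\rm HS}^q\big)^{1/q}\le C_0T\sqrt{q/n}.$$

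*Proof.* Let $N\ge n$ be the size of the sample in question. The Karhunen–Loève expansion $X_{ij}=\sum_k\langle X_{ij},\phi_{jk}\rangle\phi_{jk}$ [6] gives
$$\|\hat K_{jl}-K_{jl}\|_{\rm HS}^2=\sum_{k,m}\lambda_{jk}\lambda_{lm}Z_{km}^2. \tag{B.1}$$
Here $Z_{km}$ is the sample covariance minus the true covariance of two standardized scores $u,w$, which are jointly Gaussian.

Write $uw=(\frac{u+w}2)^2-(\frac{u-w}2)^2$. The variances of $(u\pm w)/2$ sum to one. The sample variance of each is distributed as its variance times $\chi^2_{N-1}/N$. The triangle inequality therefore gives
$$\|Z_{km}\|_{L^q}\le\|\chi^2_{N-1}/N-1\|_{L^q}\le C_0\sqrt{q/N}.$$
The last step uses $\|\chi^2_d-d\|_{L^q}\le C(\sqrt{dq}+q)$, the moment form of the tail bound $P(|\chi^2_d-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$ [8, Lemma 1].

By the triangle inequality in $L^{q/2}$, the sum (B.1) has $L^{q/2}$ norm at most $T^2C_0^2q/N$. ∎

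**Lemma B.2.** *If $\zeta\le g/2$, then $\mathcal R^*(\hat A-A)$ and $\mathcal R^*(\hat B-B)$ are at most $7\sigma\zeta/g$.*

*Proof.* Fix $j$. Take $(\hat\phi_{jm})_m$ to be a complete orthonormal eigenbasis of the finite-rank operator $\hat K_{jj}$. Weyl's inequality states that $|\hat\lambda_{jm}-\lambda_{jm}|\le\|\hat K_{jj}-K_{jj}\|_{\rm op}$ for every $m$ [2, 6]. Hence $|\hat\lambda_{jm}-\lambda_{jk}|\ge g/2$ whenever $k\le M$ and $m\ne k$. For $k\le M$, it follows that
$$\begin{aligned}
\|(\hat K_{jj}-K_{jj})\phi_{jk}\|^2&=\sum_m(\hat\lambda_{jm}-\lambda_{jk})^2\langle\hat\phi_{jm},\phi_{jk}\rangle^2\\
&\ge\frac{g^2}4\big(1-\langle\hat\phi_{jk},\phi_{jk}\rangle^2\big)\ge\frac{g^2}8\|\hat\phi_{jk}-\phi_{jk}\|^2,
\end{aligned}$$
where the last step uses the sign convention. The left sides sum over $k\le M$ to at most $\zeta^2$. Thus $\|\hat\Phi_j-\Phi_j\|_{\rm HS}\le\sqrt8\,\zeta/g$.

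By (2.2),
$$\hat A_{jl}-A_{jl}=\hat\Phi_j^*(\hat K_{jl}-K_{jl})\hat\Phi_l+(\hat\Phi_j-\Phi_j)^*K_{jl}\hat\Phi_l+\Phi_j^*K_{jl}(\hat\Phi_l-\Phi_l).$$
By (A.1) and $g\le\sigma$, its Frobenius norm is at most $\zeta+2\sqrt8\,\sigma\zeta/g\le7\sigma\zeta/g$. The same argument applies to $B$. ∎

**Lemma B.3.** *Assumptions 3.1 and 3.2 imply $\beta_X=\beta_Y$.*

*Proof.* Keep the two processes fixed and let $M$ vary. Both $\|\Delta\|_{\rm op}\le\sum_{j,l}\|C^\Delta_{jl}\|_{\rm HS}+p^2\nu(M)$ and $\|B\|_{\rm op}\le\operatorname{tr}B\le pT$ stay bounded. So $A^{-1}=B^{-1}+\Delta\preceq CB^{-1}$ for some $C$ independent of $M$, and hence $B\preceq CA$.

Comparing diagonal entries gives $\lambda^Y_{1M}\le C\lambda^X_{1M}$ for all $M$, so $\beta_Y\ge\beta_X$. Exchanging $X$ and $Y$ gives equality. ∎

## C Details of the examples

We prove Proposition 4.1. In its model, $\lambda\asymp\sqrt{\log n/n}$, $\mu=(v-\frac12)^2>0.38$, and $\sqrt\Gamma/\lambda\to\sqrt{72}/\mu<24$. None of these quantities depends on $\gamma$. Both thresholds therefore lie in the stated intervals for large $n$, and the conditions on $\delta$ eventually hold for any $c_1>0$.

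Lemma B.1 with $q=2$ and Lemma B.2 show that the block errors are $O_P(n^{-1/2})=o_P(\lambda)$. So Proposition A.1 applies with probability tending to one, and (A.4) gives $\|W(\hat\Delta)\|_F=O_P(n^{-1/2})$.

*Proof of (a).* Let $D^\circ$ be the unique minimizer of the population objective
$$F(D)=\tfrac12\langle D-\Delta,A(D-\Delta)B\rangle+\lambda\mathcal R(D).$$
Here $A\Delta B=B-A=\Delta$ and $\|\Delta\|_F^2=\mathcal R(\Delta)=2$. For $\lambda<1$,
$$\lambda\mathcal R(D^\circ)\le F\big((1-\lambda)\Delta\big)=2\lambda-\lambda^2.$$
Exchanging the two vertices leaves $F$ unchanged, so $\|D^\circ_{12}\|_F=\|D^\circ_{21}\|_F\le1-\lambda/2$.

The optimality conditions for $\hat\Delta$ and $D^\circ$, with monotonicity of the subdifferential of $\mathcal R$, give
$$\big\langle A(\hat\Delta-D^\circ)B+W(\hat\Delta),\ \hat\Delta-D^\circ\big\rangle\le0.$$
Hence $\|\hat\Delta-D^\circ\|_F\le\|W(\hat\Delta)\|_F/\mu=o_P(\lambda)$. Since $\Gamma=O(\lambda^2)$, both off-diagonal blocks of $\hat\Delta$ have norm below $1-2\Gamma$ with probability tending to one. The edge is then missed. ∎

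*Proof of (b).* Let $\Lambda=\operatorname{diag}(v,v-\gamma)$, and let $U$ be the plane rotation through the angle $\theta=250\lambda$. Define a second law $P'$ for the data. Replace the covariance $\Lambda$ of the first two coefficients of $X_{i1}$ by $U\Lambda U^T$, and leave all other covariances unchanged.

This change has Frobenius norm at most $\sqrt2\gamma\theta$. For large $n$, the formula for the divergence between Gaussian laws gives
$$\mathrm{KL}(P'\,\|\,P)\le3n\gamma^2\theta^2\le C\gamma^2\log n,$$
with $C$ an absolute constant.

Under $P'$, the marginal eigenvalues are unchanged, but the first two eigenfunctions of $X_{i1}$ are rotated. Put $e_1=(1,0)^T$ and $u=U^Te_1$. By the Schur complement formula, the precision difference $\Delta'$ under $P'$ has
$$\Delta'_{11}=\Big(\Lambda-\frac{uu^T}{4v}\Big)^{-1}-\Big(\Lambda-\frac{e_1e_1^T}{4v}\Big)^{-1}.$$
Both matrices being inverted have operator norm at most $v$. So, for large $n$,
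$$\|\Delta'_{11}\|_F\ge\frac{\sqrt2\sin\theta}{4v^3}\ge\frac\theta5=50\lambda.$$

Under $P'$, the block errors are still $o_P(\lambda)$, and the value of $\mu$ eventually exceeds $1/3$. Proposition A.1 with $J=V^2$ gives $\|\hat\Delta-\Delta'\|_F\le24\lambda$ with probability tending to one. Thus the event $G=\{(1,1)\in\hat E_\Delta\}$ eventually has $P'(G)\ge1/2$.

The data processing inequality gives $P'(G)\log(1/P(G))\le\mathrm{KL}(P'\,\|\,P)+\log2$. Therefore $P(G)\ge\frac14n^{-2C\gamma^2}$. Choose $\gamma$ with $2C\gamma^2\le1$. Since $(1,1)\notin E_\Delta$ under $P$, the claim follows. ∎
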